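# Near-Global Convergence of Deep Hyperbolic Neural Networks Without Overparameterization: Identity Activations and Planar Data Near the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hyperbolic feed-forward networks of arbitrary depth with identity activations, orthonormal weights and a radial output layer, on planar inputs close to the boundary of the Poincaré disk. For generic labels and a small penalty on the biases, we prove that Riemannian gradient descent with a small constant step converges, from almost every initialization in a prescribed bounded set, to a point whose loss is within a prescribed tolerance of the global minimum. No relation between network size and sample size is assumed. The result covers the squared and cubed hinge losses on realizable data, and the cosh loss without realizability. We give versions for stochastic gradients, for full-batch Riemannian Adam, and, on realizable data, for unconstrained weights with orthonormal initialization. The theorem fails in input dimension three or more, at every depth above one.

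**Keywords** Hyperbolic neural network · Riemannian gradient descent · Global convergence · Fejér–Riesz factorization

**Mathematics Subject Classification** 68T07 · 90C26 · 42A05

## 1 Introduction

The hyperbolic plane has enough room to hold any finite tree with little distortion [18], and low-dimensional hyperbolic embeddings are a standard way to represent taxonomies [15]. The deep nodes of such an embedding lie close to the boundary of the Poincaré disk. Hyperbolic feed-forward neural networks, or HFFNNs, were designed to learn from these representations [10].

HFFNNs are trained by Riemannian gradient descent (RGD), its stochastic version (RSGD) [8], or Riemannian Adam (RAdam) [4]. Whiting, Wang and Xin [19] studied the convergence of the loss and its gradient under adaptive step sizes. Their analysis does not say how good the limiting loss is. They also pointed out that an HFFNN is nonlinear even with identity activations, and their experiments suggest that constant steps work well at several depths when the labels come from a network of the same architecture.

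The usual route to a global guarantee is overparameterization [2, 7], which needs at least as many parameters as samples. Without it, even two-layer ReLU networks have spurious local minima in the realizable case [17].

In this paper we exhibit a class of HFFNNs of arbitrary depth that needs no overparameterization. The networks have identity activations, orthonormal weights and a radial output layer, and their biases carry a small penalty. The inputs are planar, have distinct directions, and are sufficiently close to the boundary. In this setting, RGD from almost every initialization in a prescribed bounded set does the following.

- With the cosh loss, it comes within any prescribed tolerance of the global minimum, for almost all labels and for any depth and sample size.
- With the squared loss, it learns almost every teacher of depth $L$ to any prescribed accuracy from $2L+1$ samples, using a student of the same depth.
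- With a cubed hinge loss and small generic margins, it correctly classifies any union of $k$ arcs at depth $k$. No smaller depth can represent such a labeling on the boundary.

Planarity cannot be dropped (Proposition 3). Our thresholds are not explicit, and we prove no rate of convergence.

The biases are the essential non-Euclidean ingredient of these networks [11]. We show that on the boundary circle the layers contribute additively, the output is the logarithm of a positive trigonometric polynomial, and the biases are its roots. Such polynomials form a convex cone. The work lies in excluding bad limits at which roots collide or escape to the circle.

Several earlier ideas are close to this one. Layers also multiply polynomials in linear convolutional networks, where repeated roots govern the critical points and non-global local minima can occur [12]. Landscapes without spurious minima are known for spectral factors parametrized by their coefficients [3, 14]. Harmonic potentials were used to exclude local minima in [16].

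## 2 Background

### 2.1 Hyperbolic Neural Networks

We rescale the Poincaré ball $\mathbb D^n_c$ of curvature $-c$ to the unit ball $\mathbb D^n$ by $x\mapsto\sqrt c\,x$. This preserves the Möbius operations and multiplies the metric by $c$. In the unit ball, $\operatorname{dist}(0,x)=2\operatorname{artanh}|x|$ and

$$
x\oplus b=\frac{(1+2\langle x,b\rangle+|b|^2)x+(1-|x|^2)b}{1+2\langle x,b\rangle+|x|^2|b|^2},\qquad W\otimes x=\exp_0(W\log_0x).
$$

An input $\exp_0^c(u)$ becomes $\tanh(\sqrt c|u|)\,u/|u|$, so large $c$ places it near the boundary.

We consider networks of widths $n_0\le n_1\le\dots\le n_L$ given by

$$
h_0=x,\qquad h_\ell=(W_\ell\otimes h_{\ell-1})\oplus b_\ell,\qquad f(x;\theta)=a+\psi(h_L)-\psi(A_L\otimes x). \tag{1}
$$

Here $\theta=(W_1,b_1,\dots,W_L,b_L,a)$, $A_\ell=W_\ell\cdots W_1$, and $\psi(x)=\log\cosh\operatorname{dist}(0,x)$. With zero biases the last state would be $A_L\otimes x$, so the output measures the radial displacement caused by the biases.

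Except in Theorem 3, the weights are *orthonormal*, meaning $W_\ell^\top W_\ell=I$. Then $W_\ell\otimes h=W_\ell h$, and the subtracted term in (1) is just $\psi(x)$.

Identify $\mathbb R^2$ with $\mathbb C$. Let $V$ be the $(2L+1)$-dimensional space of real trigonometric polynomials of degree at most $L$ on the unit circle. Let $V_+$ be the open convex cone of strictly positive ones. The Fejér–Riesz theorem [9] states that $V_+$ consists exactly of the functions

$$
S_{\kappa,p}(\xi)=e^{\kappa}\prod_{\ell=1}^L|\xi-p_\ell|^2,\qquad \kappa\in\mathbb R,\quad |p_\ell|<1, \tag{2}
$$

and that this representation is unique up to the order of the $p_\ell$. We also use the notation (2) when some $|p_\ell|=1$.

**Proposition 1** *For orthonormal weights, $f$ extends analytically in $(x,\theta)$ to $|x|\le1$, and $|f-a|\le\sum_\ell\operatorname{dist}(0,b_\ell)$. For $|\xi|=1$,*

$$
f(\xi;\theta)=a+\sum_\ell\log\frac{|A_\ell\xi+b_\ell|^2}{1-|b_\ell|^2}
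=a'+\sum_\ell\log\big(1+\langle k_\ell,A_\ell\xi\rangle\big), \tag{3}
$$

*where $k_\ell=2b_\ell/(1+|b_\ell|^2)$ and $a'=a+\sum_\ell\psi(b_\ell)$. If $n_0=2$, then for each choice of weights the functions $e^{f}$ on the circle are exactly the elements of $V_+$.*

*Proof* The denominator of $h\oplus b$ is positive for $|h|\le1$ and $|b|<1$. The formula gives $h\oplus b=h$ when $|h|=1$. Using $\cosh\operatorname{dist}(0,h)=(1+|h|^2)/(1-|h|^2)$ and

$$
1-|h\oplus b|^2=\frac{(1-|h|^2)(1-|b|^2)}{1+2\langle h,b\rangle+|h|^2|b|^2}, \tag{4}
$$

we obtain

$$
\psi(h\oplus b)-\psi(h)=\log\frac{1+|b|^2+4\langle h,b\rangle/(1+|h|^2)}{1-|b|^2}.
$$

The right side is analytic for $|h|\le1$ and is bounded in absolute value by $\operatorname{dist}(0,b)$. Summing over the layers proves the first claims and (3). For $n_0=2$, (3) shows that $e^f\in V_+$, and the choice $b_\ell=-A_\ell p_\ell$ produces every function (2). ∎

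### 2.2 Riemannian Training

Let $\Theta$ be the Riemannian product of the Stiefel manifolds containing the weights, the balls containing the biases, and the line containing $a$. Everything below also holds with the weights frozen. For a dataset $(x_i,\hat y_i)_{i=1}^N$ and $\lambda>0$, the loss is

$$
\mathcal L(\theta)=\frac1N\sum_{i=1}^N\varphi_i\big(f(x_i;\theta)-\hat y_i\big)+\lambda\sum_{\ell=1}^L\operatorname{dist}(0,b_\ell)^2. \tag{5}
$$

**Definition 1** The functions $\varphi_i:\mathbb R\to[0,\infty)$ are *admissible* if $\sum_i\varphi_i(t)\to\infty$ as $|t|\to\infty$ and each $\varphi_i$ satisfies the following:

- it is convex and $C^2$, and agrees on each of $(-\infty,0]$ and $[0,\infty)$ with a function analytic on $\mathbb R$;
- $\varphi_i(0)=0$, and $\varphi_i''>0$ wherever $\varphi_i>0$.

Examples are $t^2$, $\cosh t-1$, $e^t-t-1$, and the cubed hinges $\max(0,\pm t)^3$ when both signs occur. By convexity, $\varphi_i'(t)=0$ exactly when $\varphi_i(t)=0$. For admissible functions, $\mathcal L$ is $C^2$ and subanalytic.

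RGD is the iteration $\theta_{t+1}=\exp_{\theta_t}(-\gamma_t\operatorname{grad}\mathcal L(\theta_t))$. RSGD replaces the average in (5) by one term, chosen uniformly and independently at each step. Full-batch RAdam starts with $m_0=v_0=0$ and updates each factor $j$ of $\Theta$ by

$$
m^j_t=\beta_1Pm^j_{t-1}+(1-\beta_1)g^j,\qquad v^j_t=\beta_2v^j_{t-1}+(1-\beta_2)|g^j|^2,\qquad
\theta^j_t=\exp_{\theta^j_{t-1}}\frac{-\alpha m^j_t}{\sqrt{v^j_t}+\epsilon_0}.
$$

Here $g=\operatorname{grad}\mathcal L(\theta_{t-1})$, $P$ is parallel transport along the previous step, $\beta_1,\beta_2\in[0,1)$ and $\epsilon_0>0$. We associate with RAdam the vector field $X$ with components $X^j=-g^j/(|g^j|+\epsilon_0)$.

A *second-order point* is a critical point with positive semidefinite Hessian. We use the following result from [13].

**Theorem** (Lee et al. 2019) *Let $F$ be a $C^1$ map from a manifold to itself with $\det DF\neq0$ everywhere. The initial points whose orbits converge to a fixed point at which $DF$ has an eigenvalue of modulus greater than one form a null set.*

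The next proposition combines this with a standard finite-length argument [1].

**Proposition 2** *Suppose $\{\mathcal L\le M\}$ lies in a compact set $K'$. From almost every point of $\{\mathcal L<M\}$, the gradient flow, the flow of $X$, and RGD with a given constant step $\gamma\le\gamma_0$ each converge to a second-order point. Here $\gamma_0>0$ depends only on $K'$ and on bounds for the first two derivatives of $\mathcal L$ on its unit neighborhood.*

*Proof* For small $\gamma$, Taylor's formula along a geodesic shows that an RGD step lowers $\mathcal L$ by at least $\frac\gamma2|\operatorname{grad}\mathcal L|^2$. In all three cases, therefore, the loss decreases by at least a constant times $|\operatorname{grad}\mathcal L|$ per unit length traveled. The trajectory stays in $K'$, and the loss tends to a limit $\mathcal L_\infty$.

The Łojasiewicz inequality for subanalytic functions [6], together with compactness, gives $\vartheta\in(0,1)$ and $C$ such that $|\mathcal L-\mathcal L_\infty|^{\vartheta}\le C|\operatorname{grad}\mathcal L|$ at points of $K'$ where $\mathcal L$ is close to $\mathcal L_\infty$. Hence the decrease of $(\mathcal L-\mathcal L_\infty)^{1-\vartheta}$ eventually dominates a constant times the length traveled. The trajectory has finite length and converges to a critical point.

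The field $X$ is $C^1$. The RGD map for small $\gamma$ and the time-one maps of the two flows are local $C^1$ diffeomorphisms of $\{\mathcal L<M\}$ into itself. At a critical point with Hessian $H$, their derivatives are $I-\gamma H$, $e^{-H}$ and $e^{-H/\epsilon_0}$. The quoted theorem completes the proof. ∎

## 3 Convergence of HFFNNs to Near-Global Minima

Throughout this section $n_0=2$, while the depth, the other widths and $N$ are arbitrary. Fix distinct unit vectors $\xi_1,\dots,\xi_N$, admissible functions $\varphi_i$, and labels $y\in\mathbb R^N$. We call $(\xi_i,y_i)$ the *boundary dataset*. By Proposition 1, the best training error available on it is

$$
E^*=\inf_{T\in V_+}\frac1N\sum_i\varphi_i\big(\log T(\xi_i)-y_i\big).
$$

We will assume one of two conditions.

- **(A)** $\varphi_i''\ge\varphi_i'$ for all $i$. Equivalently, $s\mapsto\varphi_i(\log s)$ is convex. This holds for $\cosh t-1$ and $e^t-t-1$, and it puts no condition on the labels.
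- **(B)** Some $\theta^*\in\Theta$ satisfies $\varphi_i(f(\xi_i;\theta^*)-y_i)=0$ for all $i$. Then $E^*=0$.

We also require $y$ to be *regular* in the sense of Definition 2 below. By Lemma 2, almost every $y$ is regular, and so are the labels produced by almost every teacher.

**Theorem 1** *Let $y$ be regular and assume (A) or (B). For every $\varepsilon>0$ there is $\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0)$ and each compact $K\subset\Theta$, there are $\delta,\gamma_0>0$ such that, whenever*

$$
|x_i-\xi_i|+|\hat y_i-y_i|<\delta\quad\text{for all }i,
$$

*RGD with any constant step $\gamma\le\gamma_0$ converges from almost every $\theta_0\in K$ to a point $\theta_\infty$ satisfying*

$$
\mathcal L(\theta_\infty)\le E^*+\frac\varepsilon2\le\min_\Theta\mathcal L+\varepsilon .
$$

*Proof* Write $\mathcal L^\partial$ for the loss (5) on the boundary dataset. By Lemma 3, there is $\lambda_0$ such that for $\lambda<\lambda_0$ every second-order point of $\mathcal L^\partial$ has value at most $E^*+\varepsilon/4$. Fix such a $\lambda$.

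Consider all datasets with $|x_i|\le1$ and $|\hat y_i-y_i|\le1$. Let $M-1$ bound their losses on $K$. On $\{\mathcal L\le M\}$ the penalty bounds the distances of the biases from the origin. Proposition 1 and the growth of $\sum_i\varphi_i$ then bound $a$. So all these sublevel sets lie in one compact set $K'$, and Proposition 2 applies with a common $\gamma_0$.

As $\delta\to0$, Proposition 1 shows that $\mathcal L\to\mathcal L^\partial$ in $C^2$ on $K'$. Every limit of second-order points of $\mathcal L$ in $K'$ is thus a second-order point of $\mathcal L^\partial$. For small $\delta$, all second-order points of $\mathcal L$ in $K'$ therefore have value at most $E^*+\varepsilon/2$.

Finally, $\mathcal L$ attains its minimum in $K'$, and $\mathcal L^\partial\ge E^*$. Hence $\min\mathcal L\ge E^*-\varepsilon/2$ for small $\delta$. ∎

The next two proofs use the ODE method of stochastic approximation [5].

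**Theorem 2** *Take $\varepsilon,\lambda,K$ and a dataset as in Theorem 1. For almost every $\theta_0\in K$ there is $\tau>0$ such that the following hold.*

*(i) For every $\eta>0$ there is $s>0$ such that RSGD with any deterministic steps obeying $\sum_t\gamma_t^2\le s$ satisfies, with probability at least $1-\eta$,*

$$
\mathcal L(\theta_t)\le\min\mathcal L+2\varepsilon\quad\text{for all }t\text{ with }\gamma_0+\dots+\gamma_{t-1}\ge\tau .
$$

*(ii) For all sufficiently small $\alpha$, full-batch RAdam satisfies $\mathcal L(\theta_t)\le\min\mathcal L+2\varepsilon$ at $t=\lceil\tau/\alpha\rceil$.*

*Proof* By Proposition 2 and the preceding proof, for almost every $\theta_0$ there is a time $\tau$ after which both flows have loss at most $\min\mathcal L+3\varepsilon/2$. We regard $\Theta$ as a submanifold of a Euclidean space.

(i) Stop RSGD when its loss first exceeds $M$. Until then,

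$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\gamma_t\operatorname{grad}\mathcal L(\theta_t)+\gamma_t\zeta_t+O(\gamma_t^2),\\
\mathcal L(\theta_{t+1})&\le\mathcal L(\theta_t)+\gamma_t\zeta_t'+O(\gamma_t^2),
\end{aligned}
$$

where $\zeta_t,\zeta_t'$ are bounded martingale differences. By Doob's inequality, with probability at least $1-\eta$, all stopped partial sums of $\gamma_t\zeta_t$ and $\gamma_t\zeta_t'$ are $O(\sqrt{s/\eta})$.

Work on this event, with $s$ small. By the second line, the loss never rises by more than $\min(\varepsilon/4,1/2)$ between any two times, so the process is never stopped. By the first line and Gronwall's inequality, the iterates follow the gradient flow up to time $\tau+1$, with an error that vanishes as $s\to0$. The first iterate past time $\tau$ thus has loss at most $\min\mathcal L+7\varepsilon/4$, and later iterates exceed this by at most $\varepsilon/4$.

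(ii) While the iterates remain in the unit neighborhood of $K'$, the steps have length $O(\alpha)$. The gradient is Lipschitz there and the averaging weights decay geometrically. Therefore

$$
m_t^j=g^j+O(\alpha+\beta_1^t),\qquad \sqrt{v^j_t}=|g^j|+O(\alpha+\beta_2^{t/2}),
$$

where the second estimate uses Minkowski's inequality. With $\beta=\max(\beta_1,\sqrt{\beta_2})$ this gives

$$
\theta_t=\theta_{t-1}+\alpha X(\theta_{t-1})+O(\alpha^2+\alpha\beta^t).
$$

By Gronwall's inequality, the iterates stay within $O(\alpha)$ of the flow of $X$ up to time $\tau+1$. In particular they stay in that neighborhood, and the claim follows. ∎

For realizable data, orthonormality is needed only at initialization. Consider the hybrid scheme of [19], which is RGD or RSGD on $\prod_\ell(\mathbb R^{n_\ell\times n_{\ell-1}}\times\mathbb D_c^{n_\ell})$. We add $a/\sqrt c$ as a Euclidean parameter, so that the output bias is measured in the same unit of length as the other biases. In our rescaled coordinates, a step of size $\gamma/c$ moves $(b,a)$ with learning rate $\gamma$ and the weights with learning rate $\gamma/c$.

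**Theorem 3** *Let $y$ be regular and assume (B). Let $x_i=\exp_0^c(u_i)$, where $u_i$ is a fixed positive multiple of $\xi_i$, and suppose $\hat y\to y$ as $c\to\infty$. Fix orthonormal initial weights and $\varepsilon,\eta>0$. For each sufficiently small $\lambda$ and almost every initial $(b,a)$ in rescaled coordinates, there is $\tau$ with the following property. For all sufficiently large $c$ and small $\gamma$, hybrid RGD with unconstrained weights and constant step $\gamma/c$ has $\mathcal L\le\varepsilon$ after $\lceil\tau/\gamma\rceil$ steps. The same holds for hybrid RSGD with probability at least $1-\eta$.*

*Proof* Describe a hidden state by its distance $R$ from the origin and its direction $\nu$. An injective weight matrix sends $(R,\nu)$ to $(R|W\nu|,W\nu/|W\nu|)$. By (4) and $\nu\oplus b=\nu$, a bias sends $(R,\nu)$ to

$$
\Big(R+\log\frac{|\nu+b|^2}{1-|b|^2},\ \nu\Big)+e^{-R}Q(e^{-R},\nu,b),
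$$

where $Q$ is smooth up to $e^{-R}=0$.

On a compact set of parameters with injective weights, all radii are of order $\sqrt c$. By induction over the layers, the remainders and their parameter derivatives are exponentially small in $\sqrt c$. Since $\log\cosh R=R-\log2+\log(1+e^{-2R})$, it follows that

$$
f(x_i;\theta)\longrightarrow a+\sum_\ell\frac{|A_L\xi_i|}{|A_\ell\xi_i|}\log\frac{\big|A_\ell\xi_i/|A_\ell\xi_i|+b_\ell\big|^2}{1-|b_\ell|^2}
$$

in $C^1$ on that set. In particular the weight gradients stay bounded.

The mean update direction, in the time variable $t\gamma$, therefore converges locally uniformly to a $C^1$ field whose weight components vanish. From orthonormal weights, the flow of this field is the gradient flow of $\mathcal L^\partial$ with frozen weights. By Lemma 3 and Proposition 2, for small $\lambda$ and almost every initial $(b,a)$, that flow has loss below $\varepsilon/2$ at some time $\tau$. Gronwall's inequality transfers this to the iterates, together with Doob's inequality in the stochastic case, as in Theorem 2. ∎

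It remains to analyze the boundary loss. Let $p=(p_1,\dots,p_L)$ have entries in the closed disk. Define $G(p)$ to be the real span of the following functions on the circle, where $w$ runs over the distinct entries of $p$:

$$
1;\qquad \operatorname{Re}\frac1{\xi-w},\ \operatorname{Im}\frac1{\xi-w}\quad(|w|<1);\qquad \operatorname{Im}\frac{\xi+w}{\xi-w}\quad(|w|=1).
$$

If $z$ is a repeated entry of $p$, define $G(p,z)$ by adjoining

$$
\operatorname{Re}\frac1{(\xi-z)^2},\ \operatorname{Im}\frac1{(\xi-z)^2}\quad\text{if }|z|<1,\qquad\text{or}\qquad\frac1{|\xi-z|^2}\quad\text{if }|z|=1 .
$$

**Lemma 1** *Let $S=S_{\kappa,p}$.*

*(i) The listed functions are linearly independent. A nonzero element of $G(p,z)$ has fewer than $\dim G(p,z)$ zeros on the part of the circle where $S>0$.*

*(ii) If $g\in G(p,z)$, then $gS\in V$.*

*(iii) If the entries of $p$ are distinct and $T\in V_+$, then*

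$$
\frac TS=g+\sum_{\ell:\,|p_\ell|=1}\frac{c_\ell}{|\xi-p_\ell|^2}\qquad\text{with } g\in G(p),\ c_\ell>0 .
$$

*Proof* Replacing $\bar\xi$ by $1/\xi$ turns each listed function into a rational function on the Riemann sphere. Put $w^*=1/\bar w$, with $0^*=\infty$.

For $|w|<1$, the real and imaginary parts of $(\xi-w)^{-j}$ have the same complex span as $(\xi-w)^{-j}$ and $(\xi/(1-\bar w\xi))^j$. These have poles of order $j$ at $w$ and $w^*$ respectively. For $|w|=1$, the two listed functions are $-\mathrm i(\xi+w)/(\xi-w)$ and $-\xi w/(\xi-w)^2$.

By partial fractions, each list is a complex basis of the rational functions with poles bounded by a certain divisor, whose degree is one less than the length of the list. The functions in that space which are real on the circle form the real span. A nonzero rational function has as many zeros as poles, which proves (i).

Next, $\xi^LS(\xi)=e^\kappa\prod_\ell(\xi-p_\ell)(1-\bar p_\ell\xi)$. So $\{T/S:T\in V\}$ is the space of rational functions that are real on the circle and have poles bounded by $\sum_\ell([p_\ell]+[p_\ell^*])$. This gives (ii) and the expansion in (iii). Finally, $c_\ell=e^{-\kappa}T(p_\ell)\prod_{j\ne\ell}|p_\ell-p_j|^{-2}>0$. ∎

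**Definition 2** A label vector $y$ is *exceptional* if there are $\kappa$, a tuple $p$ with a repeated entry $z$, and a nonempty $I\subset\{1,\dots,N\}$ such that

$$
S_{\kappa,p}(\xi_i)>0,\qquad r_i:=\tfrac1N\varphi_i'\big(\log S_{\kappa,p}(\xi_i)-y_i\big)\neq0\qquad(i\in I),
$$

and $\sum_{i\in I}r_ig(\xi_i)=0$ for all $g\in G(p,z)$. Otherwise $y$ is *regular*.

**Lemma 2** *Almost every $y\in\mathbb R^N$ is regular. Moreover, for any orthonormal teacher weights and almost all teacher biases $(b^*,a^*)$, the vector $(f(\xi_i;\theta^*))_i$ is regular.*

*Proof* Fix $I$, the pattern of coincidences among the $p_\ell$, the set of entries on the circle, and the choice of repeated entry. There are finitely many such choices. The pairs $(\kappa,p)$ of the chosen type form a manifold $Z$ with

$$
\dim Z=\dim G(p)<m:=\dim G(p,z).
$$

If $|I|\le m$, Lemma 1(i) shows that evaluation maps $G(p,z)$ onto $\mathbb R^I$. This would force all $r_i=0$. So we may assume $|I|>m$, and then evaluation is injective.

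Let $g_1,\dots,g_m$ be the listed basis, and set $\Psi_j=\sum_{i\in I}r_ig_j(\xi_i)$. This defines a $C^1$ map $\Psi$ on the open subset of $Z\times\mathbb R^N$ where $S_{\kappa,p}(\xi_i)>0$ and $r_i\ne0$ for $i\in I$. On that set the relevant values of $\varphi_i''$ are positive. Hence the matrix $\partial\Psi_j/\partial y_i=-\varphi_i''g_j(\xi_i)/N$, for $i\in I$, has rank $m$. The zero set of $\Psi$ is a $C^1$ manifold of dimension $\dim Z+N-m<N$, so its projection to $\mathbb R^N$ is null.

For the second claim, substitute $y_i=\log T(\xi_i)$ with $T\in V_+$. By Lemma 1(ii) we may vary $T$ in the directions $g_kS_{\kappa,p}$. The resulting derivatives of $\Psi_j$ are

$$
-\frac1N\sum_{i\in I}\varphi_i''\,\frac{S_{\kappa,p}(\xi_i)}{T(\xi_i)}\,g_j(\xi_i)g_k(\xi_i),
$$

and they form a negative definite matrix. The same dimension count shows that almost every $T\in V_+$ gives regular labels.

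Finally, $(b^*,a^*)\mapsto e^{f(\cdot;\theta^*)}$ is an analytic map from a connected manifold onto $V_+$. By Sard's theorem it is a submersion somewhere, and hence almost everywhere. Preimages of null sets are therefore null. ∎

**Lemma 3** *Let $y$ be regular and assume (A) or (B). For every $\varepsilon>0$ and all sufficiently small $\lambda>0$, every second-order point of $\mathcal L^\partial$ has value at most $E^*+\varepsilon$.*

*Proof* Take second-order points along a sequence $\lambda\to0$. It suffices to find a subsequence whose losses converge to a limit at most $E^*$. We suppress the sequence index.

*Reduction to the disk.* Use the coordinates $(a',k_\ell)$ of (3). The data term depends on $k_\ell$ only through $A_\ell^\top k_\ell$. The penalty is $\lambda\sum_\ell\operatorname{artanh}^2|k_\ell|$, whose derivative in $k_\ell$ is a positive multiple of $k_\ell$. At a critical point, $k_\ell$ therefore lies in the range of $A_\ell$, so $b_\ell=-A_\ell p_\ell$ with $p_\ell$ in the open disk.

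Fix the weights, restrict to biases of this form, and put $\kappa=a-\sum_\ell\log(1-|p_\ell|^2)$. We obtain a second-order point of

$$
(\kappa,p)\longmapsto\frac1N\sum_i\varphi_i\big(\log S_{\kappa,p}(\xi_i)-y_i\big)+\lambda\sum_\ell\rho_\ell^2,\qquad\rho_\ell=2\operatorname{artanh}|p_\ell| .
$$

*First-order conditions.* Put $r_i=\varphi_i'(\log S_{\kappa,p}(\xi_i)-y_i)/N$. For $w=te^{\mathrm i\omega}$ and $|\xi|=1$,

$$
t\,\partial_t\log|\xi-w|^2=1-\frac{1-t^2}{|\xi-w|^2},\qquad\partial_\omega\log|\xi-w|^2=\operatorname{Im}\frac{\xi+w}{\xi-w}.
$$

Differentiating in $\kappa$ and in the argument and modulus of $p_\ell$ gives

$$
\sum_ir_i=0,\qquad\sum_ir_i\operatorname{Im}\frac{\xi_i+p_\ell}{\xi_i-p_\ell}=0, \tag{6}
$$

$$
(1-|p_\ell|^2)^2\sum_i\frac{r_i}{|\xi_i-p_\ell|^2}=4\lambda|p_\ell|\rho_\ell\ \ge0 . \tag{7}
$$

If $r=0$, the data term vanishes and (7) gives $p=0$, so the loss is zero. We may thus assume $r\neq0$ along the sequence.

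*Compactness.* By (6), some $r_i$ is positive. For this index, $y_i<\log S_{\kappa,p}(\xi_i)\le\kappa+L\log4$, which bounds $\kappa$ below.

Let $r_j$ be the most negative entry of $r$. The positive entries sum to at most $N|r_j|$, so (7) gives

$$
\min_{i\ne j}|\xi_i-p_\ell|\le\sqrt N\,|\xi_j-p_\ell|\qquad\text{for every }\ell .
$$

By the triangle inequality, $|\xi_j-p_\ell|\ge\min_{i\neq j}|\xi_i-\xi_j|/(1+\sqrt N)$. Since $\log S_{\kappa,p}(\xi_j)<y_j$, this bounds $\kappa$ above. The positive $r_i$ are then bounded, and by (6) so are the negative ones.

Pass to a subsequence along which $(\kappa,p,r)\to(\kappa^\circ,p^\circ,r^\circ)$, where the entries of $p^\circ$ lie in the closed disk. Write $S=S_{\kappa^\circ,p^\circ}$.

Suppose $S(\xi_i)=0$. Then some $p_\ell\to\xi_i$, and the argument of $\varphi_i$ tends to $-\infty$. If $\varphi_i$ were not identically zero on $(-\infty,0]$, convexity would keep $r_i$ below a negative constant, and the sum in (7) would tend to $-\infty$. Hence $\varphi_i$ vanishes on that half-line. Such a sample eventually contributes nothing to the loss or its derivatives, and we discard it from all sums.

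The remaining data terms are $C^2$ near $(\kappa^\circ,p^\circ)$ in $\mathbb R\times\mathbb C^L$. In particular the sum in (7) is bounded. Since $1-|p_\ell|^2\le4e^{-\rho_\ell}$, equation (7) gives $\rho_\ell=O(\log(1/\lambda))$, so the penalty tends to zero. With $I=\{i:r_i^\circ\neq0\}$, the losses converge to

$$
E=\frac1N\sum_{i\in I}\varphi_i\big(\log S(\xi_i)-y_i\big).
$$

If $I$ is empty we are done, so assume it is not.

*Conditions in the limit.* If $|p_\ell^\circ|<1$, the derivatives of the penalty in $p_\ell$ tend to zero, so $\sum_{i\in I}r_i^\circ/(\xi_i-p_\ell^\circ)=0$. Together with the limits of (6) and of the nonnegative sum in (7), this yields

$$
\sum_{i\in I}r_i^\circ g(\xi_i)=0\quad\big(g\in G(p^\circ)\big),\qquad
\sum_{i\in I}\frac{r_i^\circ}{|\xi_i-p_\ell^\circ|^2}\ge0\quad(1\le\ell\le L). \tag{8}
$$

*The limiting roots are distinct.* Suppose, after relabeling, that $p_1^\circ=p_2^\circ=z$. We move these two roots in opposite directions. The first derivative of each remaining output then tends to zero, so the terms containing $\varphi_i''$ disappear from the limiting second derivative.

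If $|z|<1$, use the variation $(p_1+sv,\,p_2-sv)$ with $v\in\mathbb C$. The second-order condition gives, in the limit,

$$
-4\operatorname{Re}\Big(v^2\sum_{i\in I}\frac{r_i^\circ}{(\xi_i-z)^2}\Big)\ge0 .
$$

Since $v$ is arbitrary, the sum vanishes.

If $|z|=1$, use the variation $(p_1e^{\mathrm is},\,p_2e^{-\mathrm is})$, which leaves the penalty unchanged. On the circle, $\partial_\omega^2\log|\xi-e^{\mathrm i\omega}|^2=-2/|\xi-e^{\mathrm i\omega}|^2$. The limiting condition is therefore

$$
-4\sum_{i\in I}\frac{r_i^\circ}{|\xi_i-z|^2}\ge0 .
$$

By (8), this sum also vanishes.

In either case $r^\circ$ annihilates $G(p^\circ,z)$, contradicting the regularity of $y$.

*Optimality.* The entries of $p^\circ$ are distinct, so Lemma 1(iii) and (8) give

$$
\sum_{i\in I}r_i^\circ\Big(\frac{T(\xi_i)}{S(\xi_i)}-1\Big)\ge0\qquad\text{for all }T\in V_+ . \tag{9}
$$

Under (A), the function $s\mapsto\varphi_i(\log s-y_i)/N$ is convex, and its derivative at $S(\xi_i)$ is $r_i^\circ/S(\xi_i)$. By (9), the training error of every $T\in V_+$ is at least $E$, so $E\le E^*$.

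Under (B), take $T=e^{f(\cdot;\theta^*)}$. Each $\log T(\xi_i)-y_i$ minimizes the convex function $\varphi_i$. Thus $T(\xi_i)<S(\xi_i)$ when $r_i^\circ>0$, and $T(\xi_i)>S(\xi_i)$ when $r_i^\circ<0$. Every term of (9) is negative, a contradiction. So $I$ is empty and $E=0$. ∎

## 4 Applications and Sharpness

We apply Theorem 1 to analogues of the two tasks tested in [19], and then show that the input dimension cannot be raised.

### 4.1 Realizable Case

Let $u_1,\dots,u_N$ be independent standard Gaussian vectors in $\mathbb R^2$. Almost surely they are nonzero and have distinct directions $\xi_i$, and we fix such a sample. Set $x_i=\exp_0^c(u_i)$ and $\hat y_i=f(x_i;\theta^*)$. The teacher $\theta^*\in\Theta$ is held fixed in rescaled coordinates as $c$ varies. We use the squared loss.

**Corollary 1** *Let $N\ge2L+1$. For almost every teacher, every $\varepsilon>0$ and every compact $K\subset\Theta$, choose $\lambda$ sufficiently small, and then $c$ sufficiently large and $\gamma$ sufficiently small. From almost every point of $K$, RGD converges to a point $\theta_\infty$ with*

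$$
\mathbb E_{u\sim\mathcal N(0,I)}\big(f(\exp_0^cu;\theta_\infty)-f(\exp_0^cu;\theta^*)\big)^2\le\varepsilon .
$$

*Proof* Let $T=e^{f(\cdot;\theta^*)}\in V_+$ and $y_i=\log T(\xi_i)$. Condition (B) holds, $y$ is regular by Lemma 2, and $(x_i,\hat y_i)\to(\xi_i,y_i)$ as $c\to\infty$.

Evaluation at $2L+1$ points is injective on $V$. So there is $\varepsilon'>0$ such that every $S\in V_+$ with boundary training error at most $\varepsilon'$ satisfies $|\log S-\log T|^2\le\varepsilon/2$ on the whole circle.

Apply Theorem 1 with $\varepsilon'$. The limit has loss at most $\varepsilon'/2$ and lies in a compact set $K'$ independent of $c$. By Proposition 1 and bounded convergence, the training error and the expected error converge to their boundary versions uniformly on $K'$. The claim follows. ∎

The sample size $2L+1$ is the least that determines the teacher's polynomial. With fewer boundary samples, a positive-dimensional family in $V_+$ has the same labels.

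### 4.2 Subtree Classification

Suppose the leaves of a tree are placed around the circle in the order of a planar drawing. The leaves of each subtree are consecutive, so membership in a union of $k$ subtrees changes at most $2k$ times around the circle.

Given classes $\sigma_i\in\{\pm1\}$ and margins $\mu_i>0$, take $\varphi_i(t)=\max(0,-\sigma_it)^3$ and $\hat y_i=y_i=\sigma_i\mu_i$. The loss on sample $i$ is then $\max(0,\mu_i-\sigma_if(x_i))^3$.

**Corollary 2** *Suppose the $\sigma_i$ change sign exactly $2k\ge2$ times around the circle. If $L<k$, no $\theta\in\Theta$ satisfies $\sigma_if(\xi_i;\theta)>0$ for all $i$. If $L\ge k$, there is $\mu_0>0$ such that Theorem 1 applies for almost every $\mu\in(0,\mu_0)^N$. With $\varepsilon<\min_i\mu_i^3/N$, the limit $\theta_\infty$ classifies every $x_i$ correctly.*

*Proof* A network with the required signs gives a nonzero element $e^f-1$ of $V$ with at least $2k$ zeros. This forces $L\ge k$.

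Conversely, choose angles $\omega_1,\dots,\omega_{2k}$ in the gaps where the sign changes. For a small $s$ of the appropriate sign,

$$
T(e^{\mathrm i\omega})=1+s\prod_{j=1}^{2k}\sin\frac{\omega-\omega_j}2
$$

belongs to $V_+$ and satisfies $\mu_0:=\min_i\sigma_i\log T(\xi_i)>0$. Thus (B) holds for margins below $\mu_0$, and Lemma 2 gives regularity for almost all of them. A misclassified sample would contribute at least $\mu_i^3/N$ to the loss. ∎

The required depth does not depend on the size or height of the tree. In particular, depth $L$ suffices for every nonconstant binary labeling of $2L+1$ inputs. Nonzero planar inputs with distinct directions can always be brought close enough to the boundary by a fixed Möbius rescaling before the first layer.

### 4.3 Higher Dimensions

**Proposition 3** *Let $n_0=\dots=n_L=d\ge3$ and $L\ge2$, with the squared loss. There are a realizable boundary dataset, a nonempty bounded open set $U\subset\Theta$ and $\Delta>0$ with the following property. For all sufficiently close datasets and all sufficiently small $\lambda$ and $\gamma$, every RGD iterate started in $U$ has $\mathcal L\ge\min\mathcal L+\Delta$.*

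*Proof* Put $q_\ell=A_\ell^\top k_\ell$. Then $(W,a',q)$ are coordinates on $\Theta$, and by (3) the boundary output is $a'+\sum_\ell\log(1+\langle q_\ell,\xi\rangle)$.

Choose $0<t_1<\dots<t_L<1/2$. Let the teacher have $a'=0$ and $q_\ell^*=t_\ell(e_1+e_2)$. Obtain $\tilde q$ from $q^*$ by exchanging the second coordinates of $q_1^*$ and $q_2^*$.

For each $j<d$, place $2L+1$ inputs on the unit circle in the span of $e_j$ and $e_d$, with all inputs distinct. Both $q^*$ and $\tilde q$ fit these samples. Any exact fit agrees with the teacher on each of these circles. By uniqueness in (2), it has $a'=0$ and the same multisets $\{(q_{\ell,j},q_{\ell,d})\}_\ell$ as the teacher. So there are finitely many exact fits $(a',q)$.

Choose a small closed ball $B$ about $(0,\tilde q)$ containing no other exact fit. On $\partial B$, the sum of squared errors is at least some $2s>0$.

The products $\prod_\ell(1+\langle q_\ell,\xi\rangle)$ for $\tilde q$ and $q^*$ differ by

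$$
(t_1-t_2)^2\,\langle e_1,\xi\rangle\langle e_2,\xi\rangle\prod_{\ell\ge3}\big(1+\langle q^*_\ell,\xi\rangle\big).
$$

We can therefore add one input, labeled by the teacher, at which the squared error of $\tilde q$ lies in $(0,s)$. The total squared error is now less than $s$ at the center of $B$ and at least $2s$ on $\partial B$. It is bounded away from zero on $B$, and it vanishes at the teacher.

The weights range over a compact set, so small changes of the data and a small penalty change the loss on $B$ by uniformly small amounts. For small steps, RGD decreases the loss and cannot jump across a fixed neighborhood of $\partial B$. Started near the center, it remains in $B$, where the loss is bounded away from zero. Meanwhile $\min\mathcal L\le\mathcal L(\theta^*)$ is arbitrarily small. ∎

Because the failure persists for all nearby labels, no genericity assumption removes it.

## 5 Conclusion

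For planar inputs near the boundary, HFFNNs with identity activations, orthonormal weights and a radial output can be trained to near-global optimality at every depth. The conditions are generic labels, a small bias penalty, small steps, and either realizability or a loss that is convex in $e^f$. In this regime, training succeeds at the smallest depth that can express the boundary labels. The same guarantee is false in higher dimensions. We have not obtained explicit rates, and our method does not cover inputs far from the boundary or non-identity activations.
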